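# Merit functions and the complexity of the KKT system of nonconvex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KKT system of a nonconvex semi-infinite programming (SIP) problem, with feasibility replaced by local optimality conditions at finitely many indices. Under a uniform Mangasarian–Fromovitz condition, the KKT system of a finite program can be solved by descent on a merit function whose cost does not depend on the accuracy. We prove that this fails for SIP, already for $C^3$ problems with four variables and index set $[0,1]$. If the data are accessed by pointwise evaluations, a descent method that reaches accuracy $\varepsilon$ from every state in its initial level set needs $\Omega(\varepsilon^{-1/18})$ evaluations in a single step in the worst case. The bound allows any number of indices and asks only for first order conditions at them. When second order conditions are imposed at the indices and $\varepsilon$ is written in binary, we show that solving the system is polynomial-time equivalent to a search problem on coloured paths. In particular, it is PLS-hard.

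*Keywords:* Semi-infinite programming; KKT system; Merit function; Total search problem

## 1. Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\ \ t\in T, \tag{1}$$

where $X=[0,1]^n$, $T=[0,1]^m$, and $f$ and $g$ are smooth. No convexity or concavity is assumed. Applications are surveyed in [8].

Under a constraint qualification, a local minimizer $x$ comes with indices $t_1,\dots,t_p$ and multipliers $u_i\ge0$ such that

$$\begin{aligned}
&\Big(\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,t_i)\Big)^{T}(x'-x)\ge0,\quad\forall x'\in X,\\
&u_i\,g(x,t_i)=0,\quad i=1,\dots,p,\qquad g(x,t)\le0,\quad\forall t\in T.
\end{aligned}\tag{2}$$

The last condition involves all of $T$. Exchange methods [4,22] and exact penalty methods [24] deal with it by searching $T$ globally. The Newton methods of [16,21] replace it by stationarity of each $t_i$ for $\max_{t\in T}g(x,t)$. This gives a finite system whose residual is a cheap merit function, but additional hypotheses are needed to make its stationary points solutions. The later method [20] restores feasibility through an integral over $T$.

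Wu, Li, Qi and Zhou [25] approached (2) through a sequence of KKT systems of finite programs. They identified two costs of doing so, the global search of $T$ and the growth of the subproblems, and proposed variants that reduce both. For suitable strongly convex problems the growth can be avoided, because the value of the subproblem measures progress; see [17].

These works leave a basic question. Can a better reformulation, or a better merit function, solve the KKT system of a nonconvex SIP by local means, as one does for a finite program? Feasibility cannot be checked locally, so the question is of interest for the relaxed system, whose solutions can. We obtain two results for $C^3$ data satisfying a uniform Mangasarian–Fromovitz condition.

* **There is no cheap merit function.** Suppose a method solves $k$ subproblems by descent, uses at most $w$ evaluations of the data per step, and succeeds from every state in the initial level sets. Then $kw=\Omega(\varepsilon^{-1/18})$, however many steps it takes (Theorem 4.1). This holds for $n=4$ and $m=1$, with arbitrary auxiliary variables, and with only first order conditions at the indices.
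* **The complexity has an exact combinatorial description.** With second order conditions at the indices and $\varepsilon$ in binary, the relaxed system is polynomial-time equivalent to a problem on coloured paths (Theorem 5.1). The case $n=4$, $m=1$ is as hard as the general case, and is PLS-hard.

For comparison, finding a KKT point of a smooth function on a box is complete for $\mathrm{PLS}\cap\mathrm{PPAD}$ [6]. Here PLS [11] is the class of problems solved by local improvement, and PPAD [18] the class solved by path following. The closest lower bounds concern minimax problems with a single index, $p=1$. That problem is PPAD-hard [2] and needs exponentially many queries [3] in high dimension, and it is $(\mathrm{PLS}\cap\mathrm{PPAD})$-hard in dimension two [12]. These bounds do not apply when $p$ is free, since the system then has more solutions.

Several of our tools come from elsewhere. Hiding paths in tubes follows [9,10]. The coloured path problem is a variant of the coloured local search of Krajíček, Skelley and Thapen [15]; related variants appear in [5]. Lemma 4.1 is an adversary argument of the kind used for resolution width, cf. [23]. Section 5 uses oracle answers that are open to refutation, as in [13], and erases them by reverse computation, as in [1].

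Section 2 defines the relaxed system and analyses a finite subproblem. Section 3 contains the basic construction. The bound for merit functions is proved in section 4, and the equivalence in section 5. Section 6 concludes.

## 2. The local KKT system and its subproblem

In this section, we fix the class of problems and collect the properties of a standard subproblem. Norms are Euclidean, or the induced operator norms, and $K\ge1$.

**CONDITION A1** The functions $f$ and $g$ are $C^3$. Their values and their derivatives up to order three are bounded in norm by $K$.

**CONDITION A2** For every $x\in X$ there is $\hat x\in X$ such that $\nabla_xg(x,t)^T(\hat x-x)\le-1/K$ for all $t\in T$ with $g(x,t)\ge-1/K$.

Both conditions are assumed throughout.

**DEFINITION 2.1** Let $0\le\varepsilon\le1/K$. A tuple consisting of $x\in X$, $t_1,\dots,t_p\in T$ and $u_1,\dots,u_p\ge0$, with any $p\ge1$, is a *weak $\varepsilon$-KKT point* if

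$$\Big(\nabla f(x)+\sum_i u_i\nabla_xg(x,t_i)\Big)^T(x'-x)\ge-\varepsilon,\quad\forall x'\in X,\tag{3}$$

$$\max_i g(x,t_i)\le\varepsilon,\qquad\sum_iu_i|g(x,t_i)|\le\varepsilon,\tag{4}$$

$$\nabla_tg(x,t_i)^T(t-t_i)\le\varepsilon,\quad\forall t\in T,\ \forall i.\tag{5}$$

It is a *local $\varepsilon$-KKT point* if, in addition,

$$\xi^T\nabla^2_{tt}g(x,t_i)\,\xi\le\varepsilon\|\xi\|^2\tag{6}$$

for every $i$ and every $\xi$ supported on the coordinates of $t_i$ that lie in $(\varepsilon,1-\varepsilon)$.

Every solution of (2) gives a local $0$-KKT point: drop the indices with $u_i=0$, then add a global maximizer of $g(x,\cdot)$ with multiplier zero. The requirement $p\ge1$ prevents a solution from ignoring the constraint altogether.

Let now $\varepsilon>0$, and put

$$\rho=3nK^2,\qquad L=(1+\rho)K,\qquad\gamma=\frac{\varepsilon^3}{12mK^2},\qquad r=\frac{\gamma}{4nL}.$$

Let $F(x,t)=f(x)+\rho g(x,t)$ for $t\in T$, and $F(x,\circ)=f(x)$ for an extra index $\circ$. Write $\ell_t(x,y)=F(x,t)+\nabla_xF(x,t)^T(y-x)$. For a finite nonempty set $S\subset T\cup\{\circ\}$ define

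$$\Phi_S(x)=\max_{t\in S}F(x,t),\qquad V_S(x)=\min_{y\in X}\Big\{\max_{t\in S}\ell_t(x,y)+L\|y-x\|^2\Big\}.\tag{7}$$

This is the subproblem of the linearization method [19]. Let $y=y_S(x)$ be its unique minimizer, and let $\mu=\max_{t\in S}\ell_t(x,y)$.

By the optimality conditions and Carathéodory's theorem, there is a set $S_0\subset S$ of at most $n+1$ indices with $\ell_t(x,y)=\mu$, and there are weights $\pi_t>0$ of sum one, such that

$$\Big(\sum_{t\in S_0}\pi_t\nabla_xF(x,t)+2L(y-x)\Big)^T(x'-y)\ge0,\quad\forall x'\in X.\tag{8}$$

In particular, $V_{S_0}(x)=V_S(x)$.

**LEMMA 2.1**

(i) $\Phi_S(y_S(x))+\frac L2\|y_S(x)-x\|^2\le V_S(x)\le\Phi_S(x)$.

(ii) $\|y_S(x)-y_S(x')\|^2\le3\sqrt n\,\|x-x'\|$.

(iii) If $S\subset U$, then $V_S(x)\le V_U(x)$, and equality implies $y_S(x)=y_U(x)$.

*Proof* Part (i) follows from $F(y,t)\le\ell_t(x,y)+\frac L2\|y-x\|^2$ and from the choice $y=x$ in (7).

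For (ii), the gradient of $\ell_t(x,y)+L\|y-x\|^2$ with respect to $x$ has norm at most $3L\sqrt n$. The objectives in (7) for $x$ and $x'$ therefore differ by at most $3L\sqrt n\|x-x'\|$. Each exceeds its minimum by at least $L$ times the squared distance to its minimizer. Adding these two growth inequalities gives (ii).

Part (iii) follows from uniqueness of the minimizer. ■

**LEMMA 2.2** Suppose that $\|y_S(x)-x\|\le r$ and $f(x)\le\mu+2Lr$. Then the indices $t\in S_0\setminus\{\circ\}$, with multipliers $u_t=\rho\pi_t$, satisfy (3) and $\sum_tu_t|g(x,t)|\le\varepsilon$. Moreover, $g(x,t)\le\varepsilon$ for every $t\in T$ with $F(x,t)\le\mu+2Lr$.

*Proof* The vector in (3) equals $\sum_{t\in S_0}\pi_t\nabla_xF(x,t)$ and has norm at most $L$. By (8), the left side of (3) is at least $-2Lr\sqrt n-Lr\ge-\varepsilon$.

For $t\in S_0$ we have $|F(x,t)-\mu|\le Lr$. If $t\ne\circ$, this gives $\rho g(x,t)\ge-3Lr$, so $g(x,t)\ge-1/K$. Taking $x'=\hat x$ in (3), we get $\sum_tu_t\le K(K\sqrt n+\varepsilon)<\rho$. Hence $\circ\in S_0$ and $|f(x)-\mu|\le Lr$. It follows that

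$$\sum_tu_t|g(x,t)|=\sum_t\pi_t|F(x,t)-f(x)|\le2Lr\le\varepsilon.$$

Finally, $F(x,t)\le\mu+2Lr$ implies $\rho g(x,t)\le3Lr\le\varepsilon$. ■

Let $\bar T$ be a uniform grid such that every point of $T$ is within distance $r$ of $\bar T$.

**LEMMA 2.3** Let $S\subset\bar T\cup\{\circ\}$ and $t^*\in\bar T$, and suppose that $\|y_S(x)-x\|\le r$. Then one can construct one of the following:

(a) a local $\varepsilon$-KKT point;

(b) an index $t'\in\bar T\cup\{\circ\}$ with $V_{S\cup\{t'\}}(x)>V_S(x)$;

(c) an index $t'\in\bar T$ with $g(x,t')>g(x,t^*)$.

*Proof* Call an index $t$ *high* if $F(x,t)>\mu+2Lr$. Rounding a high index to $\bar T\cup\{\circ\}$ gives $t'$ with $\ell_{t'}(x,y_S(x))>\mu$, and hence (b). We may thus assume that neither $\circ$ nor $t^*$ is high.

If an index $t$ violates (5) or (6), we can increase $g(x,t)$ by at least $\gamma$, as follows. If (5) fails, it fails at a vertex $t^\sharp$ of $T$, and the step $\frac{\varepsilon}{mK}(t^\sharp-t)$ gains at least $\varepsilon^2/(2mK)$. If (6) fails for $\xi$, scale $\xi$ so that $\varepsilon/(2K)\le\|\xi\|\le\varepsilon/K$ and $\nabla_tg(x,t)^T\xi\ge0$. Then $t+\xi\in T$, and the gain is at least

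$$\tfrac12\varepsilon\|\xi\|^2-\tfrac16K\|\xi\|^3\ge\varepsilon^3/(12K^2).$$

If this happens for some $t\in S_0\setminus\{\circ\}$, the new index is high, because $\gamma>3Lr$. If it happens for $t^*$, rounding the new index loses at most $Kr<\gamma$, and we obtain (c). Otherwise Lemma 2.2 shows that $S_0\setminus\{\circ\}$, together with $t^*$ and a zero multiplier, gives (a). ■

## 3. The basic construction and its analysis

In this section, we encode a combinatorial problem in an SIP problem with $n=4$ and $m=1$.

An instance of *Coloured Paths* has vertices $0,\dots,N-1$ and colours $0,\dots,N-1$. It is given by four tables: vertices $\mathrm{succ}(v)$ and $\mathrm{pred}(v)$, a colour $e(v)$, and bits $\chi(v,j)$. Vertex $v$ *has* colour $j$ if $\chi(v,j)=1$.

A pair $(v,v')$ is an *edge* if $v<v'$, $\mathrm{succ}(v)=v'$ and $\mathrm{pred}(v')=v$. Let $\mathrm{in}(v),\mathrm{out}(v)\in\{0,1\}$ count the edges entering and leaving $v$, except that we set $\mathrm{in}(0)=1$. A vertex is an *end* if $\mathrm{in}(v)\ne\mathrm{out}(v)$.

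The task is to find a *defect*, which is a pair $(v,j)$ of one of three kinds:

* (D1) $v=0$, and $v$ has colour $j$;
* (D2) an edge $(v^-,v)$ enters $v$, and $\chi(v^-,j)\ne\chi(v,j)$;
* (D3) $v$ is an end, $j=e(v)$, and $v$ does not have colour $j$.

A defect always exists. Indeed, the path from $0$ stops at an end $v$, and the colour $e(v)$ is missing at $v$, or present at $0$, or changes along an edge. For weak KKT points we shall also use pairs of a fourth kind:

* (D4) $v$ is an end, $j\ne e(v)$, and $v$ has colour $j$.

The construction starts from a function that increases with a coordinate $s$. Along each path we dig a trench whose floor decreases with $s$. A colour $j$ leaves a ridge at $t=j$ that is not lowered. At an end $v$, a weak quadratic term draws the index to the ridge $e(v)$, so the trench can be filled there without creating a local KKT point.

Let $\sigma$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'(\tau)=140\tau^3(1-\tau)^3$ on $[0,1]$. Then $\sigma$ is $C^3$ and $\sigma(1-\tau)=1-\sigma(\tau)$. For an absolute constant $C$,

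$$(\sigma')^2\le C\sigma,\qquad\sigma\le C\sigma'\ \text{ on }[0,\tfrac34],\qquad\sigma''\le-8\sigma'\ \text{ on }[\tfrac34,1].\tag{9}$$

We use variables $y=(s,b)\in\mathbb R\times\mathbb R^2$ and $t\in\mathbb R$ in the boxes

$$Y=[-2,3N+1]\times[-2,N+1]\times[-2,3],\qquad T'=[-2,N+1].$$

Put $\chi(v,j)=0$ for integers $j$ that are not colours. A *piece* is an interval of values of $s$, with a centre $\beta(s)\in\mathbb R^2$ and scalar functions $\psi(s)$, $a(s)$ and $\chi_j(s)$. There are three types.

1. The initial piece has $s\in[-2,0]$, $\beta=(0,0)$, $\psi=1$, $a=0$ and $\chi_j=\chi(0,j)$.
2. An edge $(v,v')$ has a piece with $s\in[3v+3,3v']$, $\beta=(v,0)$, $\psi=1$, $a=0$ and $\chi_j=\chi(v,j)$.
3. A vertex $v$ with $\mathrm{in}(v)+\mathrm{out}(v)>0$ has a piece with $s\in[3v,3v+3]$. Let $v^-$ be the tail of the edge entering $v$, or $v^-=v$ if there is none. With $\lambda=\sigma(s-3v-1)$ and $h=\sigma(s-3v)-\sigma(s-3v-2)$, set

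$$\begin{aligned}
\beta&=\big((1-\lambda)v^-+\lambda v,\ h\big),&\psi&=(1-\lambda)\,\mathrm{in}(v)+\lambda\,\mathrm{out}(v),\\
a&=|\mathrm{in}(v)-\mathrm{out}(v)|\,e(v)\,h,&\chi_j&=(1-\lambda)\chi(v^-,j)+\lambda\chi(v,j).
\end{aligned}$$

The pieces of one path join in a $C^3$ way. At each $s$, the centres of different paths are at distance at least one. Indeed, at most one centre is moving, and it moves sideways only at height $h=1$, while the others are distinct integer points at height $0$.

The *tube* of a piece is the set where $\omega=\|b-\beta(s)\|^2<1/8$. Let $A(s)=4s+9\ge1$ and $P(\omega)=\sigma(1-16\omega)$. In a tube define

$$d(y)=A(s)\psi(s)P(\omega),\qquad c(y)=a(s)\,\sigma(2-16\omega),$$

$$q(y,t)=1-\chi_j(s)\big(1-\sigma(2|t-j|)\big)\quad\text{for }|t-j|\le\tfrac12,\ j\in\mathbb Z.$$

Outside the tubes let $d=c=0$ and $q=1$. Finally, let

$$H(y,t)=s+\kappa\,\sigma(-s)\|b\|^2-d(y)\,q(y,t)-\frac\kappa2\big(t-c(y)\big)^2,\qquad\kappa=\frac{\kappa_0}{N^2}.\tag{10}$$

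Here $\kappa_0\in(0,1)$ is a small rational absolute constant, fixed in the proof of Theorem 3.1. The constants in $O(\cdot)$ below do not depend on $\kappa_0$ or on the instance.

The function $H$ is $C^3$ and piecewise polynomial. Since $A$, $a$ and the derivatives of $\beta$ are $O(N)$, the derivatives of $H$ of order $k\le3$ are $O(N^{k+1})$. After affine changes of variables taking $Y$ and $T'$ to $[0,1]^3$ and $[0,1]$, they are all $O(N^7)$.

Let $\tilde H$ be $H/\Lambda$ in the new variables, where $\Lambda=C_1N^7$. Choose the integer $C_1$ so that $\tilde H$ and its first three derivatives are bounded by $1/8$. The SIP problem attached to the instance has data

$$f(x)=x_4,\qquad g(x,t)=\tfrac12+\tilde H(x_1,x_2,x_3,t)-x_4.\tag{11}$$

**LEMMA 3.1** Problem (11) satisfies Conditions A1 and A2 with $K=6$. Its values and derivatives at a point can be computed by reading at most $C_0$ table entries, where $C_0$ is an absolute constant.

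*Proof* Condition A1 holds by the choice of $\Lambda$. If $g(x,t)\ge-1/6$, then $1-x_4\ge5/24$. Thus $\hat x=(x_1,x_2,x_3,1)$ satisfies Condition A2.

Apart from the initial piece, only two pieces need to be examined at $(s,b)$. They belong to the vertex $\lfloor s/3\rfloor$ and to the edge leaving the vertex nearest to $b_1$. Only the colour nearest to $t$ matters. ■

Put $\varepsilon_N=\kappa/(32\Lambda)$, a constant multiple of $N^{-9}$. We describe points of problem (11) by their original coordinates in $Y$ and $T'$.

**THEOREM 3.1** Consider a weak $\varepsilon$-KKT point of (11) with $\varepsilon\le\varepsilon_N$, with coordinates $y=(s,b)$ and indices $t_i$. Let $v$ be the vertex nearest to $\lfloor s/3\rfloor$, and let $j_i$ be an integer nearest to $t_i$. Then one of the pairs $(v,e(v)),(v,j_1),\dots,(v,j_p)$ is of one of the kinds (D1)–(D4). If the point is a local $\varepsilon$-KKT point, one of these pairs is a defect.

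*Proof* We first translate the KKT conditions. Let $\varepsilon_0=\kappa/16$, so that $2\Lambda\varepsilon\le\varepsilon_0$. By (4), $x_4\ge3/8-\varepsilon\ge1/4$. Taking $x'=(x_1,x_2,x_3,0)$ in (3) gives $\sum_iu_i\ge1/2$.

Put $\bar u_i=u_i/\sum_lu_l$ and $G=\sum_i\bar u_i\nabla_yH(y,t_i)$. With $H^*=\Lambda(x_4-\frac12)$, conditions (3) and (4) give

$$G^T(y'-y)\ge-\varepsilon_0\quad\forall y'\in Y,\qquad\sum_i\bar u_i|H(y,t_i)-H^*|\le\varepsilon_0.\tag{12}$$

Outside $[-1,N]$, the derivative $H_t=-\kappa(t-c)$ points inwards and has size at least $\kappa$, because $0\le c\le N-1$. Hence (5) forces $t_i\in[-1,N]$ and

$$|d\,q_t(y,t_i)+\kappa(t_i-c)|\le\varepsilon_0,\qquad\text{so that}\qquad d\,|q_t(y,t_i)|=O(\kappa N).\tag{13}$$

At a local $\varepsilon$-KKT point we also have $H_{tt}(y,t_i)\le\varepsilon_0$.

Suppose that the conclusion fails. If $y$ lies in a tube, the absence of (D2) makes each $\chi_{j_i}$ constant on its piece, with value $0$ or $1$. Write $q_i=q(y,t_i)$ and $\bar q=\sum_i\bar u_iq_i$.

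Let $\zeta=(1,\beta'(s))$ if $y$ lies in a tube, and $\zeta=(1,0,0)$ otherwise. Differentiation along $\zeta$ leaves $\omega$ fixed. Thus $\partial_\zeta c=O(N)$, and (10) gives

$$G^T\zeta=1-\bar q\,\partial_\zeta d+O(\kappa_0).\tag{14}$$

If $s\ge-1$, then (12) and $\|\zeta\|=O(N)$ give $G^T\zeta\le O(\kappa_0)$. If in addition $y$ lies in a tube, it is at distance at least one from the boundary of $Y$, and $|G^T\zeta|=O(\kappa_0)$. We derive a contradiction in each of four cases, for sufficiently small $\kappa_0$.

*Case 1: $s<-1$.* Here $v=0$, and the absence of (D1) gives $q_i=1$. With $\omega=\|b\|^2$, the vector $G$ is the gradient of $s+\kappa\omega-A(s)P(\omega)$.

Since $P'\le0$, the choice $y'=(s,0,0)$ in (12) gives $2\kappa\omega\le\varepsilon_0$. Thus $\omega\le1/32$ and $P(\omega)\ge1/2$. The first component of $G$ is then $1-4P(\omega)\le-1$. This contradicts (12) for $y'=(s+1,b)$.

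*Case 2: $s\ge-1$ and $d(y)=0$.* The gradient of $d$ vanishes at its zeros. By (14), $G^T\zeta=1+O(\kappa_0)$, a contradiction.

*Case 3: $s\ge-1$, $d(y)>0$ and $\psi(s)=1$.* Now $\psi'(s)=0$ and $\partial_\zeta d=4P(\omega)$. Hence

$$4P(\omega)\,\bar q=1+O(\kappa_0).$$

Both $P(\omega)$ and $\bar q$ are at most one, so both are at least $1/5$.

Applying (12) in the directions $\pm(0,b-\beta(s))$ gives $A\bar q\,\omega|P'(\omega)|=O(\kappa_0)$. The function $\omega|P'(\omega)|$ has a positive minimum on the set where $1/5\le P\le9/10$. Therefore $P(\omega)>9/10$. Consequently $d>9/10$ and $1/5\le\bar q\le1/3$.

By (13), $|q_t(y,t_i)|=O(\kappa_0)$. Each $q_i$ equals $1$ or $\sigma(2|t_i-j_i|)$, so $q_i\notin[1/10,9/10]$. Thus $|q_i-\bar q|\ge1/10$ for every $i$.

On the other hand, $H(y,t_i)+dq_i$ is independent of $i$ up to $O(\kappa_0)$. By the second inequality in (12), there is a number $q^*$ with $\sum_i\bar u_i|q_i-q^*|=O(\kappa_0)$. Hence $\sum_i\bar u_i|q_i-\bar q|=O(\kappa_0)$, a contradiction.

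*Case 4: $d(y)>0$ and $\psi(s)<1$.* The piece belongs to $v$, the vertex $v$ is an end, and $h=1$. Therefore $c(y)=e(v)$. By the absence of (D2) and (D3), $\chi_{e(v)}=1$ on the piece. We claim that

$$\chi_{j_i}=1\quad\text{and}\quad\tau_i:=2|t_i-j_i|\le\tfrac34\qquad\text{for every }i.\tag{15}$$

If $j_i=e(v)$, the two terms in the first inequality of (13) have the same sign. Then $|t_i-j_i|\le\varepsilon_0/\kappa=1/16$, as required.

If $j_i\ne e(v)$, then $|t_i-c|\ge1/2$, and (13) gives $d|q_t|\ge\kappa/4$. Hence $\chi_{j_i}=1$, and $(v,j_i)$ is of kind (D4). For the first assertion of the theorem, this has been excluded. For the second, suppose that $\tau_i>3/4$. By (9), $-q_{tt}\ge16|q_t|$, and so

$$H_{tt}(y,t_i)=-d\,q_{tt}-\kappa\ge3\kappa>\varepsilon_0.$$

This is impossible at a local $\varepsilon$-KKT point, which proves (15).

By (9), (13) and (15), $dq_i=O(d|q_t|)=O(\kappa N)$. Since $|\psi'|=O(\sqrt\psi)$, we also have

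$$|\partial_\zeta d|=|4\psi+A\psi'|\,P(\omega)=O(\sqrt{Ad}).$$

Using $q_i\le\sqrt{q_i}$ and $A=O(N)$, we obtain

$$q_i|\partial_\zeta d|=O\big(\sqrt{A\,d\,q_i}\big)=O(\sqrt{\kappa_0}).$$

By (14), $G^T\zeta=1+O(\sqrt{\kappa_0})$. This last contradiction proves the theorem. ■

## 4. The cost of a merit function

In this section, we apply the construction to descent methods. An *evaluation* returns the values and the first three derivatives of $f$ and $g$ at one point of $X\times T$. A method learns about the problem only through evaluations. All other computation is free, and the method may depend on $\varepsilon$.

**DEFINITION 4.1** A *descent scheme of cost $w$* consists of a set $Z$ of states, an initial state $z^0$, and a deterministic procedure. Given $z\in Z$, the procedure makes at most $w$ evaluations. It returns a merit value $\theta(z)\ge0$, together with either a new state $z^+$ or an answer.

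The scheme is *valid* for a problem if, for some $\eta>0$, we have $\theta(z^+)\le\theta(z)-\eta$ whenever $\theta(z)\le\theta(z^0)$ and $z^+$ is returned. Its *possible answers* are those returned at states with $\theta(z)\le\theta(z^0)$.

A *$k$-stage method of cost $w$* runs $k$ such schemes, each chosen as a function of the earlier answers. It *solves* a problem if, whichever possible answers are returned, all the chosen schemes are valid and the last answer is a weak $\varepsilon$-KKT point.

A state may contain indices, multipliers, penalty parameters or any other variables. The substantive requirement is that progress and correctness hold on the whole initial level set, as in the usual convergence proofs for merit functions.

For example, take a finite program with nonempty index set $T_0\subset T$, and let $S=T_0\cup\{\circ\}$. Use $Z=X$, $\theta=\Phi_S+L$ and $x^+=y_S(x)$, and stop when $\|x^+-x\|\le r$. By Lemmas 2.1 and 2.2, this scheme solves the KKT system of the finite program to accuracy $\varepsilon$. Its cost is $|T_0|$ for every $\varepsilon$.

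Now take $T_0=\bar T$, and let $t^*$ maximize $g(x,\cdot)$ on $\bar T$. By Lemma 2.3, the same scheme finds a local $\varepsilon$-KKT point of (1). For $m=1$ and fixed $n$ and $K$, its cost is $O(\varepsilon^{-3})$. We show that some power of $1/\varepsilon$ is necessary.

Consider a player who requests entries of the four tables and stores the replies. The player may erase replies, and never holds more than $M$ of them.

**LEMMA 4.1** Let $N=(2M+2)(M+2)$. The requests can be answered indefinitely, always consistently with the stored replies, so that the following holds. Whenever at most $M-5$ replies are stored and $v$ is any vertex, some instance agrees with the stored replies and has no pair $(v,j)$ of the kinds (D1)–(D4).

*Proof* Split the vertices into $M+2$ consecutive layers of size $2M+2$. Call a vertex *outer* if it is not $0$ and lies in the first or last layer.

We keep the vertices and edges named in the stored replies arranged in disjoint paths, called *fragments*, whose edges join consecutive layers. A fragment may carry one colour as its *tag*. A fragment containing an outer vertex is tagged, and a fragment containing $0$ is not. Replies follow three rules.

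* The entries $\mathrm{succ}$ and $\mathrm{pred}$ follow the edges of the fragments. In the last layer $\mathrm{succ}(v)=v$, and in the first layer $\mathrm{pred}(v)=v$.
* We have $\chi(v,j)=1$ exactly when $j$ is the tag of the fragment of $v$.
* The colour $e(v)$ is that tag if $v$ is outer, and $0$ otherwise.

When a request concerns a new vertex, add it as an untagged fragment. When a request needs an edge that is not yet present, attach an unused nonzero vertex of the adjacent layer. One exists because at most $2M$ vertices are in use. Thus fragments are never merged.

An untagged fragment may now contain an outer vertex. It has at most $M$ edges and at most one vertex in each layer, so it cannot also contain $0$. Tag it with a colour that occurs in no stored reply. All stored replies still obey the rules. When replies are erased, delete the vertices and edges no longer named, and let the remaining fragments inherit their tags.

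For the last assertion, answer the five requests $\mathrm{succ}(v)$, $\mathrm{pred}(v)$, $\mathrm{pred}(\mathrm{succ}(v))$, $\mathrm{succ}(\mathrm{pred}(v))$ and $e(v)$. Define $\chi$ on the fragments by their tags, and fill in the remaining entries arbitrarily. In this instance, $v$ is an end exactly when it is outer, and then $e(v)$ is its only colour. An edge entering $v$ lies in its fragment. If $v=0$, it has no colour. ■

**THEOREM 4.1** There is a constant $c_*>0$ with the following property. For every sufficiently small $\varepsilon>0$, there is a finite family of problems with $n=4$, $m=1$ and $K=6$ such that every $k$-stage method of cost $w$ that solves all of them satisfies

$$kw\ge c_*\,\varepsilon^{-1/18}.$$

*Proof* Take the largest $M$ such that $N=(2M+2)(M+2)$ satisfies $\varepsilon\le\varepsilon_N$. Then $M$ is at least a constant multiple of $\varepsilon^{-1/18}$. The family consists of the problems (11) for all instances of size $N$. It suffices to derive a contradiction from

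$$(2k+1)C_0w+5\le M.$$

We run the method and obtain its evaluations from the replies of Lemma 4.1. By Lemma 3.1, processing one state needs at most $C_0w$ replies. For each completed stage we keep the replies used at its initial and final states. Its answer is then a possible answer for every instance that agrees with the stored replies. In particular, the scheme of the current stage is valid for all those instances. As the family is finite, one number $\eta>0$ serves for all of them.

Within the stage, keep the replies for $z^0$ and for the current state $z^i$, where $\theta(z^i)\le\theta(z^0)$. If the procedure returns $z^{i+1}$, process that state too. Some instance agrees with all replies now stored. For this instance, the three computed merit values are the true ones, so validity gives

$$\theta(z^{i+1})\le\theta(z^i)-\eta.$$

Erase the replies that are no longer needed and continue. At most $(2k+1)C_0w$ replies are ever stored. The computed merit values are nonnegative and fall by $\eta$ at each step, so the stage ends with an answer.

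After the last stage, we have a tuple that is a weak $\varepsilon$-KKT point for every instance agreeing with the stored replies. Its first coordinate determines the vertex $v$ of Theorem 3.1. By Lemma 4.1, one such instance has no pair $(v,j)$ of the kinds (D1)–(D4). This contradicts Theorem 3.1. ■

The case $k=1$ rules out a smooth reformulation whose stationary points are all solutions.

**COROLLARY 4.1** Fix $p$, $w$ and a nonempty closed convex set $Z$ in a Euclidean space, with coordinates $(x,t_1,\dots,t_p,u_1,\dots,u_p)$ and possibly others. No rule assigns to every problem with $n=4$, $m=1$ and $K=6$ a function $\theta\ge0$ on $Z$ such that:

(i) $\theta$ is continuously differentiable and has bounded level sets;

(ii) $\theta(z)$ and $\nabla\theta(z)$ are computed by a fixed procedure from at most $w$ evaluations;

(iii) every stationary point of $\theta$ on $Z$ is a weak $0$-KKT point.

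*Proof* Suppose that such a rule exists. Fix a small $\varepsilon>0$, the family of Theorem 4.1, and any $z^0\in Z$. Let $\Pi_Z$ denote projection onto $Z$, and put $D(z)=\Pi_Z(z-\nabla\theta(z))-z$.

For each problem the initial level set is compact, and the residuals in (3)–(5) are continuous. Hence there is $\tau>0$ such that, on this level set, $\|D(z)\|\le\tau$ implies that $(x,t,u)$, projected onto $X\times T^p\times\mathbb R^p_+$, is a weak $\varepsilon$-KKT point.

We have $\nabla\theta(z)^TD(z)\le-\|D(z)\|^2$. By uniform continuity on compact sets, there is $\alpha\in(0,1]$ such that the step $z^+=z+\alpha D(z)$ decreases $\theta$ by at least $\alpha\tau^2/2$ at all other points of the level set.

The family is finite, so $\tau$ and $\alpha$ can be chosen for all its members at once. We obtain a one-stage method of cost $w$, which contradicts Theorem 4.1 for small $\varepsilon$. ■

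A polynomial-time reduction to a PLS problem that uses the data only through evaluations would give a one-stage method with $w$ polynomial in $\log(1/\varepsilon)$. Theorem 4.1 excludes this too.

The theorem does not exclude methods whose correctness rests on a history that cannot be rechecked within one step, such as a completed scan of a grid in $T$. Scans of this kind, which also appear in the implementation in [25], underlie the next section.

## 5. The complexity of the local KKT system

In this section, we prove the converse of Theorem 3.1 in the Turing model.

An instance of *Local SIP-KKT* consists of $n$ and $m$ in unary, rational numbers $K$ and $\varepsilon\in(0,1/K]$ in binary, and a program for the data. At a rational point, the program returns $f$, $g$ and their first two derivatives exactly. Its running time is bounded by a fixed polynomial in the lengths of the instance and the point. Conditions A1 and A2 are promised, and the task is to find a rational local $\varepsilon$-KKT point. For Coloured Paths, $N$ is written in binary and the tables are given by Boolean circuits.

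We need one more problem. In *End of Potential Line*, one is given programs for $\mathrm{succ}$, $\mathrm{pred}$ and a nonnegative integer function $\mathrm{pot}$. A pair $(v,v')$ is an edge if $v'\ne0$, $\mathrm{succ}(v)=v'$, $\mathrm{pred}(v')=v$ and $\mathrm{pot}(v)<\mathrm{pot}(v')$. The task is to find an end, in the sense of section 3.

Göös et al. [7] proved that every problem in $\mathrm{PLS}\cap\mathrm{PPAD}$ reduces in polynomial time to End of Potential Line. We also use the fact that finding an approximate fixed point of a Lipschitz map of a cube is in PPAD [18]. The reductions behind both results use the given functions only by evaluating them. They therefore remain valid, with the same programs, when those functions call an oracle.

**THEOREM 5.1** Local SIP-KKT and Coloured Paths reduce to each other in polynomial time. The same holds when Local SIP-KKT is restricted to $n=4$, $m=1$ and $K=6$.

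*Proof* Lemma 3.1 and Theorem 3.1 reduce Coloured Paths to the restricted problem. The data (11) are piecewise polynomial with rational coefficients, and $\varepsilon_N$ has length $O(\log N)$. We prove the converse, for general $n$, $m$ and $K$, in four steps.

*Step 1: a problem with an unreliable oracle.* Let $\bar X$ be a uniform grid in $X$ whose mesh $\Delta\le r^2/(48n)$ has polynomial length. A *proposal* is a pair $(S,t^*)$ with $S\subset\bar T\cup\{\circ\}$, $1\le|S|\le n+1$ and $t^*\in\bar T$. Its *score* at $x\in\bar X$ is $V_S(x)+g(x,t^*)$.

Subproblem (7) is a convex quadratic program and can be solved exactly in polynomial time [14]. The set $S_0$ and its weights are found by linear programming. A rational vector violating (6), if one exists, is found by symmetric Gaussian elimination. Thus the construction in Lemma 2.3 takes polynomial time.

Let an oracle assign to every $x\in\bar X$ an arbitrary proposal $(S(x),t^*(x))$, and write $y(x)=y_{S(x)}(x)$. Consider the following task.

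> (Q) Find a local $\varepsilon$-KKT point, or find $x\in\bar X$ and a proposal whose score at $x$ exceeds that of the oracle's proposal.

Any set $S$ can be cut down to $S_0$ without changing $V_S(x)$. Hence, by Lemma 2.3, a grid point with $\|y(x)-x\|\le r$ yields a solution of (Q). So does a pair of grid points with

$$V_{S(x)\cup S(x')}(x)>V_{S(x)}(x).\tag{16}$$

Let $x'$ be a grid point nearest to $y(x)$, and let $U=S(x)\cup S(x')$. Suppose that $\|y(x)-x\|>r$ and that (16) fails. By Lemma 2.1, $y(x)=y_U(x)$ and

$$V_{S(x')}(x')\le\Phi_U(x')\le\Phi_U(y(x))+L\sqrt n\,\Delta\le V_{S(x)}(x)-\tfrac12Lr^2+L\sqrt n\,\Delta<V_{S(x)}(x).$$

Thus (Q) is in PLS relative to the oracle.

Next interpolate $y(\cdot)$ linearly on the standard triangulation of $\bar X$. This gives a map of $X$ into itself, with a Lipschitz constant of polynomial length. Take a point that the map moves by at most $r/2$, and let $x^0,\dots,x^n$ be the vertices of a simplex containing it. If no ordered pair of these vertices satisfies (16), parts (ii) and (iii) of Lemma 2.1 give

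$$\|y(x^i)-y(x^0)\|\le\sqrt{3n\Delta}\le r/4.$$

Then $\|y(x^0)-x^0\|\le r/4+r/2+\sqrt n\,\Delta\le r$. Thus (Q) is also in PPAD relative to the oracle.

By [7], we obtain polynomial-time oracle programs for an End of Potential Line instance, and one that converts any end into a solution of (Q). The programs are the same for every oracle.

*Step 2: replacing oracle calls by scans.* Scores are rationals of polynomial length. We can therefore attach to them nonnegative integer keys of polynomial length that strictly decrease as the score increases. The *code* of a proposal at $x$ is the integer whose leading digits are its key and whose remaining digits describe the proposal.

Let $I(x)$ be the code at $x$ of one fixed proposal. Call an integer *admissible for $x$* if it is a code at $x$ and is at most $I(x)$. This can be tested in polynomial time.

A *record* is a set of pairs $(x,i)$ with $i$ admissible for $x$, and with at most one pair for each $x$. Every record extends to an oracle. A *hub* is a triple $(v,v',R)$ such that the test of whether $(v,v')$ is an edge accepts, using exactly the queries and replies in the record $R$. We add a special hub $(*,0,\emptyset)$.

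The *forward program* of a hub $(v,v',R)$ computes $v''=\mathrm{succ}(v')$ and tests the edge $(v',v'')$. If the test accepts, the program halts *successfully*. Otherwise $v'$ is an end, and the program converts it into a solution of (Q). If that solution is a better proposal at some $x$, the program also queries $x$.

The *backward program* does the same with the pair $(\mathrm{pred}(v),v)$ and the vertex $v$. If $v=0$, it halts successfully at once. The special hub has no backward program. In both programs, a query that occurs in $R$ or has already been answered receives the same reply again.

A *position* of one of these programs is a list $i_1,\dots,i_k$ of admissible replies to its first $k$ new queries. If the program then makes another new query $x$, the position also includes a counter $i\in\{0,\dots,I(x)\}$. Otherwise the position is *final*. The record of a position consists of $R$ and the listed replies.

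Each nonfinal position has exactly one *move*. If the counter is not admissible, it is increased by one. If it is admissible, it is appended to the list, and the next counter, if any, starts at zero.

Each position is reached by exactly one move, with two exceptions, which are reached by none. These are the initial position, and any position whose counter $i>0$ is such that $i-1$ is admissible.

Define the *height* of a position as $\sum_l(i_l+1)$ plus its counter, if it has one. A move increases the height by one. All heights are less than some integer $B$ of polynomial length.

*Step 3: the paths.* The vertices of our Coloured Paths instance are the positions of all the programs. Its edges are:

* the moves of forward programs, and the reversed moves of backward programs;
* an edge from the initial backward position to the initial forward position of each ordinary hub;
* an edge from each successful final forward position to the matching final backward position of the next hub.

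To explain the last item, suppose that the forward program of $(v,v',R)$ accepts $(v',v'')$, and let $R'$ be the record of that test. Its final record is $R\cup R'$. With the same replies, the backward program of $(v',v'',R')$ halts successfully with the same record. This is a bijection between successful final forward and backward positions, computable in both directions.

Give a position of an ordinary hub $(v,v',R)$ the level

$$2B(\mathrm{pot}(v')+1)+1+\text{height}\qquad\text{or}\qquad2B(\mathrm{pot}(v')+1)-\text{height},$$

according as it is forward or backward. The value $\mathrm{pot}(v')$ is determined by $R$. Positions of the special hub have level $1+\text{height}$. Levels strictly increase along edges.

Number each position by writing its level before its description, except that the initial position of the special hub receives the number $0$. Unused numbers are isolated vertices without colours. The successor and predecessor tables are computable in polynomial time.

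*Step 4: the colours.* Colours are pairs $(x,i')$, encoded as integers. A position has colour $(x,i')$ if $i'$ is admissible for $x$ and is smaller than either its recorded reply for $x$ or its current counter for $x$.

No edge changes the set of colours. Indeed, a counter passes only inadmissible integers, appending a counter to the list changes no colour, and the other edges preserve the record. Vertex $0$ has no colour. Hence there are no defects of the kinds (D1) and (D2).

There are two sorts of ends. The first is a position with counter $i>0$ for a query $x$, where $i-1$ is admissible. We let its entry $e$ be $(x,i-1)$, which is one of its colours.

The second is an unsuccessful final position. Its record extends to an oracle, so its program has solved (Q) for that oracle. If the solution is a better proposal at $x$, its code $i'$ is admissible and smaller than the recorded reply. We let $e$ be $(x,i')$, which is again a colour of the position. Otherwise the program has found a local $\varepsilon$-KKT point, and we choose $e$ arbitrarily.

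Every defect therefore lies at a final position whose program has found a local $\varepsilon$-KKT point. Rerunning that program recovers the point in polynomial time. ■

**COROLLARY 5.1** Local SIP-KKT is PLS-hard, even for $n=4$, $m=1$ and $K=6$. Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, it has no polynomial-time reduction to any problem in PPAD, and in particular none to the KKT problem for a smooth function on a box.

*Proof* Write the cost of each feasible solution of a PLS problem in the leading digits of its name, and discard names above that of the initial solution. The problem then has the following form. We are given a membership test for a set $W\subset\{0,\dots,N-1\}$ containing $N-1$, and a map $\nu$ of $\{0,\dots,N-1\}$ into itself. We must find $v\in W$ such that $\nu(v)$ is not a smaller element of $W$.

Let $(v,v+1)$ be an edge exactly when $v\notin W$. Let the colours of $v$ be the elements of $W$ smaller than $v$. At an end $v$, put $e(v)=\nu(v)$ if $v\in W$, and $e(v)=v-1$ otherwise. Every defect is then of kind (D3) and lies at a solution of the PLS problem. Theorem 5.1 gives the result. ■

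## 6. Conclusions

We have shown that the KKT system of a nonconvex SIP differs from that of a finite program even after feasibility is relaxed to local conditions. For $C^3$ data accessed by evaluations, and under a uniform constraint qualification, no merit function of bounded cost solves it from every point of a level set. This already holds with four variables and an interval as index set. With second order conditions at the indices and the accuracy written in binary, the system is polynomial-time equivalent to Coloured Paths.

For $n=4$, $m=1$ and $K=6$, the least cost of a one-stage method lies between constant multiples of $\varepsilon^{-1/18}$ and $\varepsilon^{-3}$. We have not determined the exact exponent, nor the exact complexity of the system with only first order conditions at the indices. The lower bounds use piecewise polynomial data and make no claim about polynomial or analytic problems.
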